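# Optimal Validation of $k$-Nearest Neighbor Classifiers from Predictions on $r$ Withheld Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bax, Weng, and Tian validate a $k$-nearest neighbor classifier by withholding $r$ equal-sized sets from $n$ in-sample examples. Their PAC error bound has expected range $O(n^{-r/(2r+1)})$. This paper finds the best worst-case expected range among all bounds centered on a function of the labels and of the holdout classifiers' predictions on withheld examples. For fixed $r$ and fixed failure probability $\delta\le 1/4$, we prove matching upper and lower bounds for every list of set sizes and every odd $k\le n/4$. For fixed $k$, the exponent $r/(2r+1)$ is optimal if the sets have equal sizes. If the sizes may differ, the optimal exponent is $(2^r-1)/(2^{r+1}-1)$. For fixed $k$, reaching range $O(n^{-1/2})$ takes $\Theta(\ln n)$ equal sets, but only $\log_2\ln n-O(1)$ unequal sets. The lower bounds use Euclidean spaces whose dimension grows with $n$.

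**Index Terms**

Nearest neighbor, Error bounds, Holdout validation, Inclusion and exclusion, Minimax lower bounds

## I. INTRODUCTION

A classifier trained on all available examples leaves none for testing. We can withhold some examples and test the classifier trained on the rest, called a holdout classifier, but that measures the wrong classifier. We can also withhold several sets, in various combinations, and try to reconstruct the error rate of the full classifier from the results. This paper asks how accurate such a reconstruction can be.

We study binary $k$-nearest neighbor ($k$-nn) classifiers with $k$ odd. The target is the conditional error rate, meaning the out-of-sample error rate of the one classifier built from the $n$ examples in hand. A probably approximately correct (PAC) bound supplies an estimate and a range, and the estimate may miss by more than the range with probability at most $\delta$.

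Devroye and Wagner [1] analyzed a single withheld set, which gives range $O(n^{-1/3})$ for fixed $k$. Bax [2] used two sets to obtain $O(n^{-2/5})$. Bax, Weng, and Tian [3] combined $r$ sets of size $m$ by inclusion and exclusion. Their expected range is
$$O(m^{-1/2})+O\big((m/n)^r\big),$$
which is $O(n^{-r/(2r+1)})$ for the best $m$. A later version of their work [4] averages over all partitions and takes $r$ of order $\ln n$, giving range $O(\sqrt{(k+\ln n)/n})$. Leave-one-out, which withholds $n$ separate sets, has mean squared error $O(\sqrt k/n)$ [1].

The closest lower bounds concern particular estimates or other targets. Kearns and Ron [5] give examples on which leave-one-out is inaccurate. Celisse and Mary-Huard [6] study leave-$p$-out for $k$-nn. Nachum, Urbanke, and Weinberger [7], [8] prove minimax bounds for the usual cross-validation average. Luo and Barber [9] prove limits on black-box tests of an algorithm's average performance. None of these limits arbitrary combinations of holdout results as estimates of the $k$-nn conditional error rate.

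We give one formula for the best range that any such combination can achieve, for fixed $r$ and $\delta$. It shows that the exponent in [3] cannot be improved with equal sizes. With the best sizes and fixed $k$, the exponents $\frac13,\frac25,\frac37,\frac49,\dots$ become $\frac13,\frac37,\frac7{15},\frac{15}{31},\dots$, and these cannot be improved either. The formula also gives the dependence on $k$. For example, when $\sqrt n\le k\le n/4$, any fixed number of equal sets gives the same order of range as one set.

The upper bounds use the speculate-correct identity of [4] and extend the near-tie argument of [1] to higher-order differences. As in multilevel Monte Carlo [10], corrections with smaller variance receive fewer test examples. The lower bounds construct a distribution on which the error rate can change while the holdout results stay the same. One ingredient is the comparison of even and odd subsets familiar from approximate inclusion and exclusion [11].

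Section II defines the class of bounds. Section III states and proves the results. Section IV gives examples, and Section V discusses limitations and open questions. The appendix treats small $\delta$.

## II. DEFINITIONS, NOTATION, AND HOLDOUT BOUNDS

Let $F$ consist of $n$ examples $(x,y)$ drawn i.i.d. from a distribution $D$, with inputs in a metric space and labels in $\{0,1\}$. Throughout, $k=2h-1\le n/4$ and $0<\delta\le1/4$. Distance ties are broken by independent uniform keys attached to the in-sample examples. Write $[j]=\{1,\dots,j\}$, write $I(\cdot)$ for an indicator, and write $E_V$ for an empirical mean over a set $V$. Other probabilities and expectations include the draw of $F$.

Choose sizes $\mathbf m=(m_1,\dots,m_r)$ with $m_1\ge\dots\ge m_r\ge1$ and $m_0=n-\sum_{i\ge1}m_i\ge0$. Split $F$ by position into sets $V_0,\dots,V_r$ with $|V_i|=m_i$. This is equivalent to splitting at random. For $A\subseteq[r]$, let $g_{-A}$ be the $k$-nn classifier that withholds the sets indexed by $A$. It is used only if at least $k$ examples remain. Define
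$$\ell_A(x,y)=I(g_{-A}(x)\ne y),\qquad p^*=E\{\ell_\emptyset(x,y)\mid F\},$$
where $(x,y)$ is a fresh example.

A **holdout estimate** $\hat p$ is any function, possibly randomized, of the $n$ labels and of the predictions $g_{-A}(x)$, for all $A$ and all examples $(x,y)$ that $g_{-A}$ withholds. A **holdout bound** is a holdout estimate together with a range $\epsilon\ge0$ such that
$$Pr\{|\hat p-p^*|>\epsilon\}\le\delta$$
for every metric space and every $D$. The range may depend on the whole sample, including distances. Let $\epsilon^*(\mathbf m)$ be the infimum, over holdout bounds, of the worst-case value of $E\{\epsilon\}$.

The $r$-fold cross-validation average is a holdout estimate. So is the estimate $s_V$ in Theorem 1 of [3]. The appendix of [3] writes $s_V$ as a sum, over $A\subsetneq[r]$, of empirical means of
$$I(c_A(x))\sum_{S\subseteq A}(-1)^{|A-S|}\ell_{[r]-S}(x,y)$$
over the sets indexed by $[r]-A$. Here $c_A(x)$ says that each $V_i$ with $i\in A$ has an example ahead of the $k$th nearest neighbor of $x$ in $V_0$. If this fails for some $i$, then $V_i$ never votes and the terms cancel in pairs. So the factor $I(c_A(x))$ can be deleted.

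We use two facts to pass from estimates to bounds.

- If some holdout estimate always has $E|\hat p-p^*|\le\gamma$, then $\epsilon^*\le\gamma/\delta$ by Markov's inequality.
- If every holdout estimate has $Pr\{|\hat p-p^*|\ge\gamma\}\ge1/3$ for some $D$, then $\epsilon^*\ge\gamma/12$. Indeed, a valid range must be at least $\gamma$ with probability at least $1/3-\delta$.

## III. RESULTS

Let $\lambda_i=km_i/n$, the expected number of an input's $k$ nearest neighbors that lie in $V_i$. Define $\rho_0=1$ and
$$\rho_j=\min\Big\{1,\ \frac{\lambda_j}{\sqrt k}\prod_{i=1}^{j-1}\min(1,\lambda_i)\Big\},\qquad 1\le j\le r. \tag{1}$$
Set $m_{r+1}=0$, and read division by zero as $+\infty$.

**Theorem 1.** *Fix $r$ and $\delta$. For all sufficiently large $n$, all odd $k\le n/4$, and all sizes $\mathbf m$,*
$$\epsilon^*(\mathbf m)=\Theta(\Psi(\mathbf m)),\qquad \Psi(\mathbf m)=\max_{0\le j\le r}\ \min\Big\{\rho_j,\ \sqrt{\rho_j/m_{j+1}}\Big\}.$$
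*The constants, and the threshold on $n$, depend only on $r$ and $\delta$.*

Optimizing the sizes gives the following rates.

**Theorem 2.** *Under the same conditions, the minimum of $\epsilon^*$ over $r$ equal sizes has order*
$$\min\Big\{\big(\sqrt k/n\big)^{1/3},\ \big(k^{r-1/2}/n^r\big)^{1/(2r+1)}\Big\}. \tag{2}$$
*The minimum over all lists of $r$ sizes has order*
$$\min_{0\le d<r}\Big[k^{(2^d-1)/2}\big(\sqrt k/n\big)^{N_d}\Big]^{1/(2N_d+1)},\qquad N_d=(r-d+1)2^d-1. \tag{3}$$

For fixed $k$, we can also let $r$ grow. Define
$$\alpha_r=\frac{2^r-1}{2^{r+1}-1}.$$

**Theorem 3.** *Fix $k$ and $\delta$. For all sufficiently large $n$ and every $r\ge1$, the minimum of $\epsilon^*$ over lists of at most $r$ sizes is $\Theta(n^{-\alpha_r})$, with constants independent of $r$.*

**Corollary 4.** *Fix $k$ and $\delta$. Holdout bounds with at most $r=r(n)$ sets can have expected range $O(n^{-1/2})$ if and only if $r\ge\log_2\ln n-O(1)$. With equal sizes, $\lceil\ln n\rceil$ sets suffice and $\Omega(\ln n)$ sets are necessary.*

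### Proof of Theorem 1: upper bound

For disjoint $A,B\subseteq[r]$, define
$$d_{A,B}=\sum_{S\subseteq A}(-1)^{|S|}\ell_{S\cup B}.$$
Let $f_j=d_{[j],\{j+1\}}$ and $e_j=d_{[j],\emptyset}$. Then $e_0=\ell_\emptyset$ and $e_j=f_j+e_{j+1}$. This gives the identity from [4]:
$$\ell_\emptyset=f_0+\dots+f_{t-1}+e_t,\qquad 0\le t\le r. \tag{4}$$
Every classifier in $f_j$ withholds $V_{j+1}$. So
$$\hat p_t=\sum_{j<t}E_{V_{j+1}}\{f_j\}$$
is a holdout estimate.

**Lemma 5.** *Suppose $m_0\ge n/2$ and $|A|=a\ge1$. Over $F$ and a fresh example,*
$$Pr\{d_{A,B}\ne0\}\le 2^{a+1}(a+1)!\ k^{-1/2}\prod_{i\in A}\lambda_i.$$

*Proof.* Remove the examples of each $V_i$, $i\in A$, one at a time. This telescopes $d_{A,B}$ into $\prod_{i\in A}m_i$ sums of the form
$$\sum_{S\subseteq Z}(-1)^{|S|}\,I(\text{the classifier built from }T-S\text{ errs}).$$
In each sum, $T\supseteq V_0$ is a fixed set of positions, and $Z\subseteq T$ has one position from each $V_i$, $i\in A$. Rank $T$ by distance to the fresh input. The sum vanishes unless both of the following hold:

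1. Every member of $Z$ precedes the $k$th member of $T-Z$.
2. The number of ones among the first $k$ labels of $T$ lies in $\{h-a,\dots,h+a-1\}$.

If the first fails, terms cancel in pairs. If the second fails, all $2^a$ classifiers agree.

The assignment of positions to ranks is uniform and independent of the ranked list of labels. So the two events are independent. The first has probability
$$\binom{k+a-1}{a}\Big/\binom{|T|}{a}\le a!\,(2k/n)^a, \tag{5}$$
because $|T|\ge n/2+a$ and $k(k+1)\cdots(k+a-1)\le a!\,k^a$.

For the second event, condition on the fresh input and on the example of rank $k+1$. The first $k$ examples, taken in random order, are then i.i.d. So their number of ones is binomial. By Stirling's bounds, a binomial variable with $k$ trials equals $u\in(0,k)$ with probability at most $\sqrt{k/(2\pi u(k-u))}$, whatever its success probability. This is at most $k^{-1/2}$ for $k/4\le u\le3k/4$. Hence the second event has probability at most $2a/\sqrt k$ if $a\le k/4$. If $a>k/4$, the same bound holds because it exceeds one.

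Multiply the two probabilities and take a union bound over the $\prod_{i\in A} m_i$ sums. ∎

For $j\ge1$, take $A=\{j\}\cup\{i\in[j-1]:\lambda_i<1\}$. Each of $f_j$ and $e_j$ is a signed sum of $2^{j-|A|}$ functions $d_{A,B}$. So each is nonzero with probability at most $2^{j+1}(j+1)!\,\rho_j$. Each has absolute value at most $2^j$. Therefore
$$E\{f_j^2\}\le\Gamma_j\rho_j,\qquad E|e_j|\le\Gamma_j\rho_j,\qquad\text{where }\Gamma_j=2\cdot8^j(j+1)!. \tag{6}$$
These bounds also hold for $j=0$.

Given $F-V_{j+1}$, the function $f_j$ is fixed and $V_{j+1}$ is an i.i.d. sample. So (4) and (6) give, for $m_0\ge n/2$,
$$E|\hat p_t-p^*|\le\sum_{j<t}\sqrt{\Gamma_j\rho_j/m_{j+1}}+\Gamma_t\rho_t. \tag{7}$$
Let $t$ be the first index with $\rho_tm_{t+1}\le1$. The minimum in the definition of $\Psi$ equals $\sqrt{\rho_j/m_{j+1}}$ for $j<t$, and it equals $\rho_t$ for $j=t$. So (7) is $O(\Psi)$.

If $m_0<n/2$, first return to $V_0$ the $u$ sets that have more than $n/(2r)$ examples. The remaining sets hold at most $n/2$ examples. By (1), their quantities $\rho'_j$ satisfy $\rho'_j\le(2r)^u\rho_{j+u}$ for $0\le j\le r-u$. So this step increases $\Psi$ by at most a constant factor. This proves the upper bound.

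### Proof of Theorem 1: lower bound

The hard distribution has two parameters, an integer $M$ and a probability $\beta\le1/2$. Each example takes one of three **roles**, with probability $1/3$ each.

- A **background** example has label 0.
- A **probe** has label 1 and a type drawn uniformly from $[M]$.
- A **supporter** has label 1 and a list that contains each type independently with probability $\beta$.

An input consists of its role, its type or list, and an independent serial number drawn uniformly from $[100Mn^2]$. Distinct inputs are at distance $1+\eta\kappa$, with $\kappa$ as follows.

| Pair of inputs | $\kappa$ |
|---|---|
| background, background | 0 |
| background, supporter | 1 |
| probe, supporter that lists the probe's type | 2 |
| probe, background | 3 |
| any other pair | 4 |

At $\eta=0$ this finite space is a regular simplex, whose Gram matrix relative to one vertex is positive definite. That matrix remains positive definite for small $\eta>0$. Fix such an $\eta$, so that the space is Euclidean.

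Consider a training set and an input whose serial number does not occur in it. If the training set has fewer than $h$ background examples, the prediction is 1. Otherwise, background inputs and supporters are predicted 0, and a probe is predicted 1 exactly when at least $h$ training supporters list its type. We first analyze the estimate as if this rule gave every prediction, and account for repeated serial numbers at the end.

Condition on the roles of the $n$ examples. Let $v_i$ be the number of supporters in $V_i$, and let $\mu_i=\beta v_i$. For a given type, let $X_i$ count the supporters in $V_i$ that list it. These counts are binomial with parameters $(v_i,\beta)$, and they are independent across sets and types. The **pattern** of the type is the function
$$\phi(A)=I\Big(X_0+\sum_{i\in[r]-A}X_i\ge h\Big),\qquad A\subseteq[r].$$
Let $P$ be the distribution of a pattern. It does not depend on $M$. The **$i$-view** of a pattern is its restriction to the sets $A$ that contain $i$. A probe in $V_i$ reveals at most the $i$-view of its type's pattern.

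A **$(j,w,\rho)$-shift** is an integer-valued function $\Delta$ on patterns with these properties:

- (a) It sums to zero over all patterns, and to one over the patterns with $\phi(\emptyset)=0$.
- (b) For each $i\in[j]$, it sums to zero over the patterns with any given $i$-view.
- (c) It satisfies $\sum_\phi|\Delta(\phi)|\le w$, and $P(\phi)\ge\rho$ whenever $\Delta(\phi)\ne0$.

Adding a shift to the counts of patterns changes the error rate in a way that $V_1,\dots,V_j$ cannot see. The next lemma bounds what the remaining sets can detect.

**Lemma 6.** *Fix $\beta$, $j$, $w$, and $\rho>0$, and let $s=m_{j+1}+\dots+m_r$. Suppose that, with probability at least $0.9$ over roles, there are at least $h$ background examples and a $(j,w,\rho)$-shift exists. Then, for a suitable $M$ and an absolute constant $c>0$, every holdout estimate satisfies*
$$Pr\Big\{|\hat p-p^*|\ge c\,w^{-3}\min\big(\rho,\sqrt{\rho/s}\big)\Big\}\ge1/3.$$

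*Proof.* Let $K$ be a large absolute constant, and set
$$M=\big\lceil Kw^3\max\big(1/\rho,\sqrt{s/\rho}\big)\big\rceil.$$
Fix roles as in the hypothesis, a shift $\Delta$, and any randomness used by the estimate. Let $H(\phi)$ count the types with pattern $\phi$. Then $H$ is multinomial with parameters $(M,P)$. Under the prediction rule above, the error rate is
$$p^\circ(H)=\frac13+\frac1{3M}\sum_{\phi:\,\phi(\emptyset)=0}H(\phi).$$
Let $U$ list the $i$-views of the probes in $V_i$, for all $i\in[r]$. The estimate is a function of $U$. Let $Q$ be the joint probability mass function of $(H,U)$. We claim that
$$Q(H+\Delta,U)\ge0.9\,Q(H,U) \tag{8}$$
with probability at least $0.98$.

First consider $H$. By Chebyshev's inequality, except with probability $10^4w^3/(M\rho)\le10^4/K$,
$$|H(\phi)-MP(\phi)|\le\frac{MP(\phi)}{100w}\quad\text{whenever }\Delta(\phi)\ne0. \tag{9}$$
Assume (9). For these patterns we also have $w\le MP(\phi)/(100w)$, so $H+\Delta$ is a valid vector of counts. Since $\Delta$ sums to zero, the ratio of the multinomial probabilities of $H+\Delta$ and $H$ is a product of at most $w$ factors
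$$\Big(\frac{MP(\phi)}{H(\phi)+a}\Big)^{\pm1},\qquad |a|\le w.$$
Each factor is at least $1-1/(50w)$. So the ratio is at least $0.98$.

Next consider $U$. Given $H$, the probes have i.i.d. patterns with distribution $H/M$. For an $i$-view $u$, let $H(u)$ and $\Delta(u)$ denote sums over the patterns with that view. Replacing $H$ by $H+\Delta$ multiplies the probability of a probe's observed view $u$ by $1+\xi$, where $\xi=\Delta(u)/H(u)$.

By (b), $\xi=0$ for probes in $V_1,\dots,V_j$. At most $s$ other probes contribute to $U$. By (9), $\Delta(u)\ne0$ implies $H(u)\ge M\rho/2$. So their variables $\xi$ are independent, with
$$E\{\xi\}=0,\qquad|\xi|\le\frac{2w}{M\rho}\le\frac12,\qquad E\{\xi^2\}=\sum_{u:\,\Delta(u)\neq0}\frac{\Delta(u)^2}{MH(u)}\le\frac{2w^2}{M^2\rho}.$$
Summing over probes gives $E\{(\sum\xi)^2\}=E\{\sum\xi^2\}\le2/K$. Since $\ln(1+\xi)\ge\xi-\xi^2$, Markov's inequality gives $\prod(1+\xi)\ge0.95$ except with probability $O(1/K)$. For large $K$, this proves the claim.

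Call $(H,U)$ a *miss* if $|\hat p(U)-p^\circ(H)|\ge1/(6M)$, and let $q$ be the probability of a miss. The map $(H,U)\mapsto(H+\Delta,U)$ is injective. It leaves $\hat p$ unchanged and, by (a), moves $p^\circ$ by $1/(3M)$. So it sends each non-miss satisfying (8) to a miss. Hence $q\ge0.9(0.98-q)$, which gives $q>0.46$.

Finally, two in-sample serial numbers coincide with probability at most $1/200$. Also $|p^*-p^\circ|\le1/(100M)$, since this bounds the probability that a fresh serial number occurs in $F$. So $|\hat p-p^*|\ge1/(7M)$ with probability at least $0.9\cdot0.46-0.005>1/3$. ∎

It remains to construct shifts. Choose an index $b\in\{0,\dots,r\}$, and let $J=[j]\cup\{b\}$. Call the roles **regular** if there are at least $n/4$ background examples,
$$\Big|\sum_{i=0}^r v_i-\frac n3\Big|\le3\sqrt n,\qquad\text{and}\qquad v_i\ge m_i/4\ \text{ for all }i\in J.$$
By Chebyshev's inequality, the condition on $\sum v_i$ fails with probability at most $2/81$. By Hoeffding's inequality, the others fail with probabilities at most $e^{-n/72}$ and $e^{-m_i/72}$. So the roles are regular with probability at least $0.9$ provided that
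$$m_i\ge72\ln(20(j+2))\quad\text{for all }i\in J. \tag{10}$$

The first shift is suited to small $k$.

**Lemma 7.** *If $v_b\ge h$, there is a $(j,2^{j+1},\rho)$-shift with*
$$\rho=e^{-2\beta n}\min(1,\mu_b/h)^h\prod_{i=1}^j\min(1,\mu_i).$$

*Proof.* For $S\subseteq J$, let $\phi_S$ be the pattern produced by the counts
$$X_i=(h-1)I(i=b)+I(i\in S),\qquad0\le i\le r.$$
Define $\Delta(\phi)=\sum_{S\subseteq J}(-1)^{|S|}I(\phi=\phi_S)$.

Only $S=\emptyset$ gives a total count below $h$, and $J$ is nonempty, so (a) holds. An $i$-view does not depend on $X_i$. So pairing the sets $S$ that differ only in $i$ proves (b). For (c), use
$$Pr\{X_i=a\}\ge(\mu_i/a)^a(1-\beta)^{v_i}\ \ (1\le a\le v_i),\qquad Pr\{X_i=0\}=(1-\beta)^{v_i},$$
together with independence and $(1-\beta)^n\ge e^{-2\beta n}$. ∎

The second shift is suited to large $k$. For the rest of this proof, let $\beta=3h/n$, which is at most $1/2$ for $n\ge12$. Let $V_b$ be a largest set among $V_0,\dots,V_r$, and let $c$ denote positive constants that depend only on $r$. Regular roles then satisfy
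$$\mu_i\ge\frac{3\lambda_i}8\ \ (i\in[j]),\qquad\mu_b\ge\frac{3h}{4(r+1)},\qquad\Big|\sum_{i=0}^r\mu_i-h\Big|\le4\sqrt h. \tag{11}$$

**Lemma 8.** *There is a $k_0$, depending only on $r$, such that for $k>k_0$ regular roles admit a $(j,2,c\rho_j)$-shift.*

*Proof.* Let $Y=\sum_{i=0}^rX_i-h$. Then $\phi(A)=I(Y\ge\sum_{i\in A}X_i)$.

For each $i\ne b$, let $G_i$ be the event that $|X_i-\mu_i|\le4\sqrt h$ and, if $i\in[j]$, that also $X_i\ge\max(1,\lfloor\mu_i\rfloor)$. Each $X_i$ has variance at most $3h$, so the first requirement fails with probability at most $3/16$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [12]. If $\mu_i<1$, then $Pr\{X_i=1\}\ge e^{-2}\mu_i$. Using (11), all the events $G_i$ therefore hold with probability at least
$$c\prod_{i=1}^j\min(1,\lambda_i).$$

Condition on counts $X_i$, $i\ne b$, that satisfy these events. By (11), each integer value of $Y$ in $[-\sqrt h,\sqrt h]$ corresponds to a value of $X_b$ within $(4r+5)\sqrt h$ of $\mu_b$. The variance of $X_b$ lies between $ch$ and $3h$. So for large $k_0$, the de Moivre–Laplace local limit theorem gives each such value probability at least $c/\sqrt h$. For large $k_0$, each such value of $X_b$ also exceeds $\sqrt h$.

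Summing over the negative values of $Y$ shows that $Y<0$ has conditional probability at least $c$. For $j\ge1$, at least $c\min(\sqrt h,\max(1,\lambda_j))$ of the nonnegative values lie below every $X_i$, $i\in[j]$. For $j=0$, all of them qualify. Now (1) can be rewritten as
$$\rho_j=\min\Big(1,\frac{\max(1,\lambda_j)}{\sqrt k}\Big)\prod_{i=1}^j\min(1,\lambda_i).$$
It follows that
$$Pr\{Y<0\}\ge c\rho_j,\qquad Pr\{Y\ge0\text{ and }Y<X_i\text{ for all }i\in[j]\}\ge c\rho_j.$$

The first event produces the all-zero pattern $\phi_0$. The second produces patterns with $\phi(\emptyset)=1$ whose $i$-views are all zero for $i\in[j]$. There are at most $2^{2^r}$ patterns, so one of these, $\phi_1$, has probability at least $c\rho_j$. Set $\Delta(\phi_0)=1$, $\Delta(\phi_1)=-1$, and $\Delta=0$ elsewhere. ∎

To finish, let $j$ attain the maximum in $\Psi$. If $j\ge1$ and $m_j$ violates (10), then
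$$\rho_j\le\sqrt k\,m_j/n=O(n^{-1/2})=O(m_1^{-1/2}).$$
In that case $j=0$ attains the maximum up to a constant, and we use it instead. Since $m_b\ge n/(r+1)$, condition (10) now holds for large $n$.

If $k>k_0$, apply Lemma 8. If $k\le k_0$, then Lemma 7 and (11) give a shift with
$$\rho\ge c\prod_{i=1}^j\min(1,\lambda_i)\ge c\rho_j.$$
Since $s\le rm_{j+1}$, Lemma 6 gives $\epsilon^*\ge c\Psi$ in both cases. This completes the proof of Theorem 1. ∎

### Proof of Theorem 2

If all sizes equal $m$, then
$$\Psi=\max\Big\{m^{-1/2},\ \min\big(1,\ \sqrt k\,m/n,\ k^{r-1/2}(m/n)^r\big)\Big\}.$$
Balancing $m^{-1/2}$ against each of the two increasing terms gives (2). The balancing sizes lie between $1$ and $n^{2r/(2r+1)}$. So they are feasible for large $n$, and rounding costs only a constant factor.

For general sizes, (1) is equivalent to the recurrence
$$\rho_{j+1}=\min\Big\{1,\ \frac{\sqrt k\,m_{j+1}}n\min(1,\sqrt k\rho_j)\Big\}, \tag{12}$$
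because $\prod_{i=1}^j\min(1,\lambda_i)=\min(1,\sqrt k\rho_j)$.

Let $\gamma_d$ be the term with index $d$ in (3), and let $\gamma=\min_d\gamma_d$. Then $(\sqrt k/n)^{1/2}\le\gamma<1$. So $\theta=\sqrt k/(n\gamma^2)$ is at most one. Define
$$a_0=1,\qquad a_{j+1}=\theta a_j\min(1,\sqrt k\,a_j).$$
Each step applies the smaller of the increasing maps $a\mapsto\theta a$ and $a\mapsto\theta\sqrt k\,a^2$. So $a_r$ is at most the result of any sequence of $r$ such maps. Since the $a_j$ do not increase, the actual sequence applies the first map $r-d\ge1$ times and then the second map $d$ times, for some $d$. Therefore
$$a_r=\min_{0\le d<r}k^{(2^d-1)/2}\theta^{N_d}=\min_{0\le d<r}\gamma\,(\gamma_d/\gamma)^{2N_d+1}=\gamma.$$
In particular, $a_j\ge\gamma$ for all $j\le r$.

Suppose $\Psi(\mathbf m)<\gamma$. We show by induction that $\rho_j\ge a_j$, starting from $\rho_0=a_0$. If this holds for some $j<r$, then $\rho_j\ge\gamma$, so we must have $\sqrt{\rho_j/m_{j+1}}<\gamma$. Thus $m_{j+1}>a_j/\gamma^2$, and (12) gives $\rho_{j+1}\ge a_{j+1}$. At the last step, $\Psi\ge\rho_r\ge\gamma$, a contradiction.

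Conversely, choose
$$m_{j+1}=\big\lceil a_j/(4r\gamma^2)\big\rceil.$$
These sizes do not increase, and they total at most $n/4+r$. Since $a_j/\gamma^2\ge1$, they satisfy $m_{j+1}\le a_j/\gamma^2$. So (12) gives $\rho_j\le a_j$ for all $j$, and $\Psi\le2\sqrt r\,\gamma$. ∎

### Proof of Theorem 3

Constants now depend on $k$ and $\delta$ but not on $r$. Let $\theta=n^{-1/(2^{r+1}-1)}$, so that
$$n^{-\alpha_r}=\theta^{2^r-1}=(n\theta)^{-1/2}=n^{-1/2}\exp\Big(\frac{\ln n}{2^{r+2}-2}\Big). \tag{13}$$

*Upper bound.* By (13), it suffices to treat $r\le\log_2\ln n$. Choose
$$m_i=\big\lceil2^{-i-2}\,\theta^{2^{i-1}}n/k\big\rceil.$$
Since $\theta^{2^{r-1}}\ge n^{-1/3}$, rounding at most doubles each size for large $n$. Hence $m_0\ge n/2$ and
$$\rho_j\le\lambda_1\cdots\lambda_j\le2^{-j^2/2}\theta^{2^j-1}.$$
By (7),
$$E|\hat p_r-p^*|\le\sqrt{\frac k{n\theta}}\ \sum_{j\ge0}\sqrt{\Gamma_j2^{\,j+3-j^2/2}}+\Gamma_r2^{-r^2/2}\theta^{2^r-1}.$$
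The series converges, and $\Gamma_r2^{-r^2/2}$ is bounded. So this is $O(n^{-\alpha_r})$.

*Lower bound.* Since $\alpha_r$ increases with $r$, we may assume there are exactly $r$ sets.

If $\theta>2^{-11}$, then $n^{-\alpha_r}=O(n^{-1/2})$, and the usual two-point argument suffices. Put all inputs at one point, and let each label be 1 with probability $z$. The classifier is constant, so $p^*\in\{z,1-z\}$. By Pinsker's inequality, the samples for $z=1/4$ and $z=1/4+1/(10\sqrt n)$ are within total variation distance $1/3$. Under one of them, the estimate errs by at least $1/(20\sqrt n)$ with probability at least $1/3$.

Now let $\theta\le2^{-11}$, which implies $r\le\log_2n$. Put $p_i=m_i/n$ and $\theta_i=512\,\theta^{2^{i-1}}$. Choose $j\in\{0,\dots,r\}$ to maximize $\prod_{i=1}^jp_i/\theta_i$. Comparison with the empty product gives
$$p_1\cdots p_j\ge512^j\,\theta^{2^j-1}. \tag{14}$$
Comparison with index $j+t$, using $\theta_{i+1}\le\theta_i/4$, gives
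$$p_{j+t}^{\,t}\le p_{j+1}\cdots p_{j+t}\le\theta_{j+1}\cdots\theta_{j+t}\le\theta_{j+1}^t\,4^{-t(t-1)/2}.$$
So $p_{j+t}\le2^{1-t}\theta_{j+1}$, and
$$s=\sum_{i>j}m_i\le1024\,n\theta^{2^j}\le n/2.$$

Let $V_b$ be a largest set among $V_0,\dots,V_j$. Then $m_b\ge n/(2j+2)$. By (14), $m_i\ge n^{1-\alpha_r}\ge\sqrt n$ for $i\in[j]$. So (10) holds for large $n$.

Apply Lemma 7 with $\beta=1/n$. For regular roles, it gives a shift with $w=2^{j+1}$ and
$$\rho\ge e^{-2}\big(8h(j+1)\big)^{-h}128^j\,\theta^{2^j-1}\ge c\,64^j\,\theta^{2^j-1}.$$
Lemma 6 and (13) now give
$$\epsilon^*\ge c\,8^{-j}\min\big\{64^j\theta^{2^j-1},\ 8^j(n\theta)^{-1/2}\big\}\ge c\,n^{-\alpha_r}.\qquad∎$$

### Proof of Corollary 4

The first statement follows from Theorem 3 and (13).

For sufficiency with equal sizes, take $r=\lceil\ln n\rceil$ sets of size $\lfloor n/(64kr)\rfloor$. Form $t=\lfloor r/2\rfloor$ disjoint groups, with $\lceil r2^{-i-1}\rceil$ sets in group $i$. Treat each group as one withheld set, and return unused sets to $V_0$. For the groups,
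$$\lambda_i\le\frac1{32i},\qquad\Gamma_j\rho_j\le2(j+1)4^{-j},\qquad m_{j+1}\ge\frac{2^{-j-9}n}k\ \ (j<t).$$
So the sum in (7) is $O(n^{-1/2})$, and the last term is $O(n^{-\ln2}\ln n)=O(n^{-1/2})$.

For necessity, suppose $r\le\ln n$ sets of size $m$ give expected range $O(n^{-1/2})$. If $rm\le n/2$, then Lemmas 6 and 7 with $j=b=0$ and $\beta=1/n$ give $\epsilon^*\ge c/\sqrt{rm}$. So in all cases $rm\ge c_1n$, for some constant $c_1\in(0,1)$.

Now apply the same lemmas with $j=r$, $b=1$, and $\beta=r/n$. Condition (10) holds and $s=0$. Regular roles have $\mu_i\ge c_1/4$ for all $i\in[r]$, so
$$\rho\ge e^{-2r}\big(c_1/(4h)\big)^{h+r}.$$
Hence $\epsilon^*\ge e^{-O(r)}$, which forces $r=\Omega(\ln n)$. ∎

## IV. EXAMPLES

The table lists the exponent $a$ in the optimal expected range $\Theta(n^{-a})$, as given by Theorem 2.

| $k$ | Sizes | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|---|
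| fixed | equal | 1/3 | 2/5 | 3/7 | 4/9 | 5/11 |
| fixed | best | 1/3 | 3/7 | 7/15 | 15/31 | 31/63 |
| $\Theta(\sqrt n)$ | equal | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| $\Theta(\sqrt n)$ | best | 1/4 | 3/10 | 9/28 | 1/3 | 13/38 |

For fixed $k$ and two sets, take $m_1\approx n^{6/7}$ and $m_2\approx n^{5/7}$, and use
$$\hat p=E_{V_1}\{\ell_{\{1\}}\}+E_{V_2}\{\ell_{\{2\}}-\ell_{\{1,2\}}\}.$$
The correction is nonzero with probability $O(n^{-1/7})$, so the smaller set is enough to measure it. Both sampling errors and the remainder are $O(n^{-3/7})$. No other choice of two sizes, and no other function of the labels and holdout predictions, has a better worst-case order.

For $n^{2/3}\le k\le n/4$, every $a_j$ in the proof of Theorem 2 is at least $k^{-1/2}$. So $d=0$ is optimal, and the best range has order $(\sqrt k/n)^{r/(2r+1)}$.

For $r$-fold cross-validation, $m_i=n/r$ and $\Psi\ge r^{-r}$. So with a fixed number of folds, no holdout estimate of $p^*$ is uniformly consistent, even if it also uses the classifiers that withhold several folds at once.

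## V. DISCUSSION

The lower bounds apply to estimates computed from labels and holdout predictions, for a partition chosen before seeing the data. The range may use distances, but the estimate may not. The truncated formula used in the tests of [3] therefore falls outside the class, and so does the average over all partitions in [4]. It would be useful to know the optimal exponents when vote margins are visible, or when later sets are chosen in light of earlier predictions.

The hard distributions have dimension that grows with $n$. This is the appropriate comparison for the dimension-free bounds of [3], but better rates may be possible in fixed dimension.

The constants in Theorems 1 and 2 grow quickly with $r$. Theorem 3 removes that dependence only for fixed $k$, and a characterization that is uniform in both $r$ and $k$ remains open. We also have not determined the optimal dependence on $\delta$. The appendix shows that the improved exponent is compatible with logarithmic dependence on $1/\delta$.

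## APPENDIX

The main text converts mean absolute error into a range by Markov's inequality. For small $\delta$, we can instead compute the range from the data. We use two devices that [3] also uses: empirical Bernstein bounds, and an auxiliary set $W$ to check the remainder.

**Proposition 9.** *Fix $r$. For all $n\ge r$, odd $k\le n/4$, and $\delta\le1/4$, some holdout bound with $r$ sets has*
$$E\{\epsilon\}=O\Big(\big(k\ln(1/\delta)/n\big)^{\alpha_r}\Big),$$
*with a constant that depends only on $r$.*

*Proof.* Let $L=\ln(4(r+1)/\delta)$, $\nu=kL/n$, and $\theta=\nu^{1/(2^{r+1}-1)}$. If $\theta>1/(8r)$, use estimate zero and range one. Otherwise, take
$$m_i=\lceil n\theta^{2^{i-1}}/k\rceil.$$
Then $m_i\ge L\ge2$, $\lambda_i\le2\theta^{2^{i-1}}$, and $\sum_{i\ge1}m_i\le n/4$. Use the estimate $\hat p_r$.

Let $W$ be the first $\lfloor n/4\rfloor$ examples of $V_0$. Let $\chi(x)$ indicate that every $V_i$, $i\in[r]$, has an example ahead of the $k$th nearest neighbor of $x$ in $V_0-W$. Then $|e_r|\le2^r\chi$, and $\chi$ does not depend on $W$. By (5) and a union bound, $E\{\chi\}=O(\theta^{2^r-1})$.

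We use the two-sided form of Theorem 4 of [13]. Consider $m\ge2$ i.i.d. variables in an interval of length $a$, with unbiased sample variance $\hat\sigma^2$. With probability at least $1-4e^{-L}$, their empirical mean is within
$$\sqrt{2\hat\sigma^2L/m}+\frac{7aL}{3(m-1)}$$
of their expectation.

Let $\epsilon_j$ be this quantity for $f_j$ on $V_{j+1}$, and let $\epsilon_W$ be this quantity for $\chi$ on $W$. In each case, apply the inequality conditionally on the other examples. By (4) and a union bound over the $r+1$ applications,
$$\epsilon=\sum_{j<r}\epsilon_j+2^r\big(E_W\{\chi\}+\epsilon_W\big)$$
is a valid range.

By (6) and Jensen's inequality,
$$E\{\epsilon_j\}=O\big(\sqrt{\nu/\theta}+\nu\theta^{-2^j}\big)=O(\nu^{\alpha_r}).$$
Also $E\{\chi\}=O(\nu^{\alpha_r})$ and $\epsilon_W=O(\sqrt\nu)$. Hence $E\{\epsilon\}=O(\nu^{\alpha_r})$. ∎
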